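# Penalized variable selection with U-estimates in ultra-high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study penalized maximizers of smoothed pairwise rank criteria with $s$ active covariates among $d$, where $d$ may grow almost exponentially in $n$. Song and Ma gave an oracle property for one local maximizer with $d$ fixed. We prove it for every global maximizer, under conditions that cover regression, classification, current status data and right censored data, and that require no elliptical design. For $d\ge n$, the SCAD and MCP penalties recover the support at the optimal signal strength $\sqrt{\log d/n}$, for $s$ up to $\sqrt{n\log d}/\log n$. Studentized contrasts are asymptotically normal when $s\log n=o(\sqrt n)$. The estimation rate $\sqrt{s\log d/n}$ holds even without smoothing. Selection, however, needs smoothing: a bandwidth of $s\log n/n$ suffices, whereas a bandwidth of $c/n$ can force order $n/\log d$ false positives.

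**Keywords:** U-estimate; oracle property; rank correlation; high dimension; bandwidth

## 1. Introduction

Many semiparametric regression methods maximize a U-statistic. Following Song and Ma [1], we call their solutions U-estimates. Let $X_i=(Y_i,Z_{i0},Z_i)$, $i=1,\dots,n$, be iid, with a scalar covariate $Z_{i0}$ and further covariates $Z_i\in\mathbb R^d$. We consider criteria

$$\frac1{n(n-1)}\sum_{i\ne j}w(Y_i,Y_j)\,\mathbf 1\{Z_{i0}+\theta^TZ_i>Z_{j0}+\theta^TZ_j\},\qquad 0\le w\le1. \tag{1}$$

The coefficient of the anchor $Z_0$ is fixed at one. Write $\theta_0$ for the true parameter and $W=Z_0+\theta_0^TZ$.

**Example 1.** If $Y=W+\epsilon$, the weight $w(y,y')=\mathbf 1\{y\ge y'\}$ gives the maximum rank correlation estimate [2, 3].

**Example 2.** If $Y$ is binary with success probability $\pi(W)$ and $\pi$ is increasing, $w(y,y')=\mathbf 1\{y>y'\}$ gives a multiple of the empirical AUC [4].

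**Example 3.** For current status data from an accelerated failure time model, let $Y$ indicate failure before the monitoring time, and take the logarithm of that time as the anchor. Then $w(y,y')=y$ gives the rank estimate of [5], after a change of sign in $Z$.

**Example 4.** Let $\mathcal G(T)=W+\epsilon$ with $\mathcal G$ increasing and unknown. Let $T^c$ be a censoring time and $V=T\wedge T^c$. The weight $\mathbf 1\{T_j\le T_j^c\}\mathbf 1\{V_i\ge V_j\}$ gives the partial rank estimate [6].

Song and Ma [1] smooth (1) and add a penalty. Their Theorem 4.2, worked out for Example 4 with $d$ fixed, states that a suitable local maximizer is sparse and asymptotically normal. They leave open the case $d\to\infty$, valid inference, and a common treatment of the four examples.

Later work has made progress in several directions. Lin and Peng [7] use nonconcave penalties with the smoothed rank correlation. Ma et al. [8] screen ultra-high dimensional covariates and give an oracle property for a penalized smoothed C-statistic. Han et al. [9] prove consistency of local optima of the $\ell_1$-penalized smoothed criterion for $d\gg n$. Without a penalty, Fan et al. [10] obtain the rate $\sqrt{d/n}$, and normality under conditions that imply $d=o(n^{1/5})$. Subset selection with concordance criteria is studied in [11, 12]. Tan [13] attains the optimal sparse rate with a different estimator, assuming that each covariate and the transformed response are jointly elliptical. For least squares, global solutions under concave penalties are analysed in [14].

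To our knowledge, none of this work gives the optimal rate or the optimal signal strength for the global maximizers of penalized U-estimation under general designs, or determines how much smoothing selection needs. We prove these results, the last up to a factor $s\log n$. We use no screening, no localization near $\theta_0$ and no bound on the fitted model size.

The main difficulty is that the slope of the smoothed kernel is the reciprocal of the bandwidth, so the usual contraction argument loses that factor. We give each observation its own bandwidth, inside the proof only, and thereby obtain a Lipschitz constant that is free of the smoothing.

Sections 2 and 3 define the estimates. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

## 2. Smoothly approximated U-estimates

As in [1, 15], let $K_\sigma(u)=1/\{1+\exp(-u/\sigma)\}$. We also allow $\sigma=0$, taking the pointwise limit, which is the indicator with ties counted as one half. Define

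$$H_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}w(Y_i,Y_j)K_\sigma\{Z_{i0}-Z_{j0}+\theta^T(Z_i-Z_j)\}.$$

Put $H^\sigma=EH_n$ and $H=H^0$. Only the antisymmetric weight $\omega(y,y')=w(y,y')-w(y',y)$ affects the maximizers. We write $\omega_{ij}=\omega(Y_i,Y_j)$.

## 3. Penalized variable selection

We maximize

$$Q_n(\theta)=H_n(\theta)-\sum_{k=1}^dp_k(\theta_k)$$

over a closed set $\Theta$. The penalties of chief interest are the following.

1. **LASSO:** $p_k(t)=\lambda|t|$.
2. **SCAD** [16] and **MCP** [17], with a fixed shape parameter $\gamma$. Both are $\lambda$-Lipschitz, constant on $|t|\ge\gamma\lambda$, and lie between $\frac\lambda2\min(|t|,\lambda)$ and $\gamma\lambda^2$.
3. **Adaptive LASSO** [18]: $p_k(t)=\lambda|\tilde\theta_k|^{-\gamma}|t|$, for an initial estimate $\tilde\theta$ and $\gamma>0$.
4. **Bridge:** $p_k(t)=\lambda|t|^\gamma$, with $0<\gamma<1$.

## 4. Asymptotic properties

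Let $S$ be the support of $\theta_0$, $N$ its complement, $s=|S|\ge1$ and $\theta_{\min}=\min_{k\in S}|\theta_{0k}|$. Set

$$L=\log(n\vee d),\qquad \lambda_0=\sqrt{L/n},\qquad \sigma_0=s\log n/n.$$

The model may change with $n$. Throughout, $\lambda_0+\sigma_0+\sigma\to0$. The norm $\|\cdot\|$ is Euclidean. Constants, including those implicit in $\lesssim$, depend only on the constants in the assumptions and on $\gamma$.

- **A1.** $\Theta$ contains a ball of fixed radius about $\theta_0$, and lies in a ball of fixed radius $R$ about $\theta_0$.
- **A2.** $\|v^TZ\|_{\psi_2}\lesssim\|v\|$ for all $v$.
- **A3.** Given $Z=z$, $W$ has a uniformly bounded density $f(t|z)$. The function $q(t;y,z)=f(t|z)E\{\omega(y,Y)\mid W=t,Z=z\}$ has two uniformly bounded derivatives in $t$.
- **A4.** $H(\theta_0)-H(\theta)\ge\kappa\|\theta-\theta_0\|^2$ on $\Theta$, for a fixed $\kappa>0$.
- **B1.** For $k\in N$, $p_k(0)=0$ and $p_k(t)\ge\mu\min(|t|,\mu)$.
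- **B2.** For $k\in S$, all $t$, and all $u$ with $|u-\theta_{0k}|\le\theta_{\min}/2$, the value $p_k(u)$ is finite and
$$p_k(u)-p_k(t)\le a_k|t-u|+\tfrac\kappa4(t-u)^2 .$$
We write $a_n=(\sum_{k\in S}a_k^2)^{1/2}$.

A3 and A4 are uniform versions of the usual smoothness and identification conditions. Appendix D verifies them for Examples 1–4. The penalties may depend on the data, provided that B1 and B2 hold with probability tending to one for nonrandom $\mu$ and $a_k$.

### Theorem 4.1 (Consistency)

*Assume A1–A4, B1 and B2, and let $\sigma\ge0$. There are constants $C_0,C$ such that, if $\mu\ge C_0\lambda_0$, then with probability tending to one every $\hat\theta\in\Theta$ with $Q_n(\hat\theta)\ge Q_n(\theta_0)$ satisfies*

$$\|\hat\theta-\theta_0\|\le C\big(\sqrt{\sigma_0}+\sigma^2+a_n\big).$$

For the LASSO, SCAD and MCP we may take $\mu=\lambda/2$ and $a_n=\sqrt s\lambda$. With $\lambda$ a large multiple of $\lambda_0$, the rate is therefore $\sqrt{sL/n}$ whenever $0\le\sigma\le(sL/n)^{1/4}$. This includes the unsmoothed criterion. The rate is minimax optimal when $d\ge n^c$ and $s\le d^{1-c}$, by the lower bound of order $\sqrt{s\log(d/s)/n}$ for Gaussian linear regression [19].

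For an independent copy $X'$ of $X$, define

$$g(X)=E\{q(W;Y,Z')(Z-Z')\mid X\},\qquad A=-\nabla^2H(\theta_0),\qquad B=Eg(X)g(X)^T.$$

We estimate $A$ and $B$ on the support $\hat S$ of $\hat\theta$, using the bandwidth $\tilde\sigma=n^{-1/8}$. Let $\hat A$ be the $\hat S\times\hat S$ block of the negative Hessian at $\hat\theta$ of $H_n$ computed with bandwidth $\tilde\sigma$. Let $\hat B$ be the average of $u_{ij}u_{il}^T$ over distinct $i,j,l$, where

$$u_{ij}=\omega_{ij}K'_{\tilde\sigma}\{Z_{i0}-Z_{j0}+\hat\theta^T(Z_i-Z_j)\}(Z_i-Z_j)_{\hat S}.$$

### Theorem 4.2 (Oracle property)

*Assume A1–A4, B1 and B2, with $a_n\to0$. Put*

$$\lambda_*=\lambda_0+\sigma_0+\sigma^2+a_n,\qquad r_n=\sigma_0+\sigma^2+a_n+\sqrt{\sigma_0/(n\sigma)}.$$

*There are constants $C_0,C$ such that, if*

$$\sigma\ge\sigma_0\qquad\text{and}\qquad\min(\mu,\theta_{\min})\ge C_0\lambda_*, \tag{2}$$

*then with probability tending to one every global maximizer $\hat\theta$ of $Q_n$ satisfies (a) and (b).*

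*(a) (Sparsity) $\operatorname{sgn}\hat\theta=\operatorname{sgn}\theta_0$ and $\|\hat\theta-\theta_0\|_\infty\le C\lambda_*$.*

*(b) (Linear representation) $\big\|\hat\theta_S-\theta_{0S}-A_{SS}^{-1}\,n^{-1}\sum_ig_S(X_i)\big\|\le Cr_n$.*

*(c) (Asymptotic normality) Suppose also that $\sqrt n\,r_n\to0$ and that the eigenvalues of $B_{SS}$ are bounded away from zero. Then, for any nonrandom unit vectors $v\in\mathbb R^S$,*

$$\frac{\sqrt n\,v^T(\hat\theta_S-\theta_{0S})}{(v^TA_{SS}^{-1}B_{SS}A_{SS}^{-1}v)^{1/2}}\to_dN(0,1).$$

*This remains true with $\hat A,\hat B$ in place of $A_{SS},B_{SS}$.*

**SCAD and MCP.** If $\theta_{\min}/\lambda$ exceeds a large constant, B2 holds with $a_k=0$. Indeed, $p_k(u)-p_k(t)$ vanishes unless $|t|<\gamma\lambda$. In that case it is at most $\gamma\lambda^2$, while $|t-u|\ge\theta_{\min}/4$. Hence (a) and (b) hold, for large constants $C_\lambda$ and $C'$, when

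$$s\le\frac{\sqrt{nL}}{\log n},\qquad \frac{s\log n}n\le\sigma\le\Big(\frac Ln\Big)^{1/4},\qquad \lambda=C_\lambda\sqrt{\frac Ln},\qquad\theta_{\min}\ge C'\lambda. \tag{3}$$

The rate condition in (c) holds if $s\log n=o(\sqrt n)$ and $\sigma_0\ll\sigma\ll n^{-1/4}$. This covers the practical choice $\sigma\asymp n^{-1/2}$ suggested in [1].

Under (3), with probability tending to one, the global maximizers are exactly the oracle estimates, that is, the maximizers of $H_n$ on $\Theta$ subject to $\theta_N=0$. To see this, apply (a) also to the penalty that vanishes on $S$ and is infinite at nonzero values on $N$. Both sets of maximizers then lie in the part of $\{\theta_N=0\}$ where the SCAD or MCP penalty is constant, so they coincide.

For $d\ge n$, the signal strength in (3) is optimal up to a constant. In Example 1 with standard normal covariates and errors, fix $s-1$ active coefficients and place one more, of size $\theta_{\min}$, in any of the $d-s+1$ remaining positions. The pairwise Kullback–Leibler divergences equal $n\theta_{\min}^2$. By Fano's inequality, every consistent selector needs $\theta_{\min}\gtrsim\sqrt{L/n}$.

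**Bridge and adaptive LASSO.** For the bridge we may take $\mu=\lambda^{1/(2-\gamma)}$ and $a_n=\sqrt s\,\mu(2\mu/\theta_{\min})^{1-\gamma}$.

For the adaptive LASSO, suppose that $\|\tilde\theta-\theta_0\|_\infty\le e_n\le\theta_{\min}/2$. Theorem 4.1 supplies such an initial estimate with $e_n\asymp\sqrt{sL/n}+\sigma^2$, when the signals are that large. We may then take $\mu=\lambda e_n^{-\gamma}$ and $a_n=\sqrt s\,\mu(2e_n/\theta_{\min})^\gamma$.

Choose $\mu$ as a large multiple of $\lambda_0+\sigma_0+\sigma^2$. The second condition in (2) then holds if $\theta_{\min}\ge Cs^{1/(2-2\gamma)}\mu$ for the bridge, and if $\theta_{\min}\ge C(s^{1/(2\gamma)}e_n+\mu)$ for the adaptive LASSO.

The assumptions of [1] put no lower bound on $\sigma$. In high dimensions, one is unavoidable.

### Theorem 4.3 (Necessity of smoothing)

*Consider Example 1 with independent standard normal covariates and errors, $\|\theta_0\|\le1$ and $\Theta=\{\|\theta\|\le2\}$. Suppose that $d\ge n^2$ and $sL=o(n)$. Use the LASSO, SCAD or MCP with $\lambda=C_\lambda\lambda_0$, for any fixed $C_\lambda\ge2C_0$.*

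*There is $c>0$, depending on $C_\lambda$, such that the following holds whenever $0\le\sigma\le c/n$. With probability tending to one, no $\theta$ with at most $cn/\log d$ nonzero coordinates in $N$ maximizes $Q_n$.*

For bounded $s$ and the tuning and signals in (3), SCAD therefore passes from exact selection to order $n/\log d$ false positives as the bandwidth falls from order $\log n/n$ to order $1/n$. The rate in Theorem 4.1 holds on both sides of this transition.

## 5. Discussion

The theorems extend the oracle property of [1] to all global maximizers in ultra-high dimensions. They treat the four examples together and yield asymptotically valid confidence intervals.

Some questions remain. The bandwidths in Theorems 4.2 and 4.3 differ by a factor of order $s\log n$. We have not shown that the term $\sigma_0$ in $\lambda_*$ is necessary, so the signal condition is proved optimal only in the range (3). For fixed $d$, our condition on $\mu$ is stronger than condition (5) of [1] by a factor of at most $\sqrt{\log n}$, and A2–A4 are stronger than the corresponding conditions there. Finally, the results are statistical. We give no polynomial-time algorithm for the global maximizer.

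## References

1. Song X, Ma S. Penalized variable selection with U-estimates. J Nonparametr Stat. 2010;22:499–515.
2. Han AK. Non-parametric analysis of a generalized regression model. J Econometrics. 1987;35:303–316.
3. Sherman RP. The limiting distribution of the maximum rank correlation estimator. Econometrica. 1993;61:123–137.
4. Ma S, Huang J. Combining multiple markers for classification using ROC. Biometrics. 2007;63:751–757.
5. Aragon J, Quiroz AJ. Rank regression for current status data. Statist Probab Lett. 1995;24:251–256.
6. Khan S, Tamer E. Partial rank estimation of duration models with general forms of censoring. J Econometrics. 2007;136:251–280.
7. Lin H, Peng H. Smoothed rank correlation of the linear transformation regression model. Comput Statist Data Anal. 2013;57:615–630.
8. Ma Y, Li Y, Lin H, Li Y. Concordance measure-based feature screening and variable selection. Statist Sinica. 2017;27:1967–1985.
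9. Han F, Ji H, Ji Z, Wang H. A provable smoothing approach for high dimensional generalized regression with applications in genomics. Electron J Stat. 2017;11:4347–4403.
10. Fan Y, Han F, Li W, Zhou XH. On rank estimators in increasing dimensions. J Econometrics. 2020;214:379–412.
11. Shin Y, Todorov Z. Exact computation of maximum rank correlation estimator. Econom J. 2021;24:589–607.
12. Shi C, Song R, Lu W. Concordance and value information criteria for optimal treatment decision. Ann Statist. 2021;49:49–75.
13. Tan XL. Optimal estimation of slope vector in high-dimensional linear transformation model. arXiv:1604.07087.
14. Zhang CH, Zhang T. A general theory of concave regularization for high-dimensional sparse estimation problems. Statist Sci. 2012;27:576–593.
15. Song X, Ma S, Huang J, Zhou XH. A semiparametric approach for the nonparametric transformation survival model with multiple covariates. Biostatistics. 2007;8:197–211.
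16. Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. J Amer Statist Assoc. 2001;96:1348–1360.
17. Zhang CH. Nearly unbiased variable selection under minimax concave penalty. Ann Statist. 2010;38:894–942.
18. Zou H. The adaptive lasso and its oracle properties. J Amer Statist Assoc. 2006;101:1418–1429.
19. Raskutti G, Wainwright MJ, Yu B. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans Inform Theory. 2011;57:6976–6994.
20. de la Peña VH, Giné E. Decoupling: From Dependence to Independence. Springer; 1999.
21. Candès EJ, Romberg JK, Tao T. Stable signal recovery from incomplete and inaccurate measurements. Comm Pure Appl Math. 2006;59:1207–1223.
22. Rudelson M, Vershynin R. Hanson–Wright inequality and sub-Gaussian concentration. Electron Commun Probab. 2013;18(82):1–9.
23. Litvak AE, Pajor A, Rudelson M, Tomczak-Jaegermann N. Smallest singular value of random matrices and geometry of random polytopes. Adv Math. 2005;195:491–523.

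## Appendix A. Proof of Theorem 4.1

**Notation.** We regard all criteria as functions of $\delta=\theta-\theta_0\in\mathcal B=\{\|\delta\|\le R\}$. Let $\eta_i(\delta)=W_i+\delta^TZ_i$ and $\phi_\sigma=K_\sigma-1/2$. Since $\phi_\sigma$ is odd, $H_n$ is, up to a term free of $\delta$, the U-statistic with symmetric kernel

$$h_\delta(X_i,X_j)=\tfrac12\omega_{ij}\phi_\sigma\{\eta_i(\delta)-\eta_j(\delta)\}.$$

We drop that term. Put $\Gamma=H_n-H^\sigma$ and $\tau_\delta(x)=2Eh_\delta(x,X)$. Let $\mathbf Z$ be the matrix with rows $Z_i^T$, and let $\|x\|_n=\|x\|/\sqrt n$. We assume that $n$ is large. "W.h.p." means with probability $1-O(n^{-12})$.

Let $\mathcal V_m$ be the set of vectors with at most $m$ nonzero coordinates in $N$, and put

$$x_m=s\log n+mL,\qquad m_0=\lfloor s\log n/L\rfloor .$$

Note that $x_{m_0}\le2n\sigma_0$.

The set $\mathcal V_m$ is a union of at most $d^m$ coordinate subspaces of dimension at most $s+m$. In each, take an $n^{-12}$-net of $\mathcal B$ and of the unit sphere. There are at most $\exp(Cx_m)$ net points, or pairs of net points, in total. Also $x_m\ge(m+1)\log n$. Hence a bound that fails with probability $2\exp(-C'x_m)$, with $C'$ large, holds w.h.p. for all $m$ and all net points at once.

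We use Bernstein's inequality in the following form. An average of $n$ independent centred variables of $\psi_1$-norm at most $b$ is $\lesssim b(\sqrt{x/n}+x/n)$ in absolute value, with probability at least $1-2\exp(-x)$. By Hoeffding's averaging argument, the same holds for centred U-statistics of fixed order.

**Lemma 1.** *We have $Eg=0$, $2\kappa I\preceq A\preceq CI$, and*

$$\|\nabla H^\sigma(\delta)-\nabla H(\delta)\|\lesssim\sigma^2,\qquad\|\nabla H^\sigma(\delta)+A\delta\|\lesssim\sigma^2+\|\delta\|^2 .$$

*For unit $v$, we have $\|v^Tg\|_{\psi_2}\lesssim1$, $|v^T\nabla\tau_\delta|\lesssim1+|v^TZ|$ and $\|v^T(\nabla\tau_\delta-g)\|_{\psi_1}\lesssim\sigma^2+\|\delta\|$.*

*Proof.* Let $\zeta$ be an independent standard logistic variable. Integrating out $(Y',W')$ and differentiating gives

$$\nabla\tau_\delta(X)=E\big[q\{W+\delta^T(Z-Z')-\sigma\zeta;Y,Z'\}(Z-Z')\mid X\big]. \tag{4}$$

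Moreover, $H^\sigma=E\tau_\delta/2$. The function $q$ and its first two derivatives are bounded, and $E\zeta=0$. Taylor expansion of (4) and A2 give all the upper bounds, once we know that $Eg=2\nabla H(0)=0$. This identity and $A\succeq2\kappa I$ follow from A1 and A4. ∎

**Lemma 2.** *There is $C_1\ge1$ such that w.h.p. the following hold for all $m$, all $\delta\in\mathcal V_m\cap\mathcal B$ and all unit $v\in\mathcal V_m$. First,*

$$\|\mathbf Zv\|_n\lesssim1+\sqrt{x_m/n}. \tag{5}$$

*Second, if $x_m\le n$ and $U$ is a union of $k\le n$ intervals of total length $|U|$, then*

$$\sum_j\{1+(v^TZ_j)^2\}\mathbf 1\{\eta_j(\delta)\in U\}\le C_1(n|U|+k\log n+x_m). \tag{6}$$

*Proof.* Fix $\delta$ and $v$. Let $\chi=1+c(v^TZ)^2$, with $c$ so small that $E\exp(\chi)\le6$. The measure $\nu(U)=E[\exp(\chi)\mathbf 1\{\eta(\delta)\in U\}]$ has mass at most 6, and has a bounded density by A3. Since $E\exp(\chi\mathbf 1\{\eta\in U\})\le1+\nu(U)$, Markov's inequality gives

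$$P\Big(\sum_j\chi_j\mathbf 1\{\eta_j\in U\}>n\nu(U)+t\Big)\le\exp(-t).$$

The square root of $\sum_j(v^TZ_j)^2\mathbf 1\{\eta_j\in U\}$ is a seminorm in $v$, so it suffices to treat $v$ in the net. Taking $U=\mathbb R$ proves (5).

For (6), cut the line into $n$ cells of equal $\nu$-mass. Any $U$ lies in a union of $k$ runs of consecutive cells with mass at most $C|U|+12k/n$. There are at most $n^{2k}$ such unions. Taking $t=C'(k\log n+x_m)$ proves (6) for $\delta$ in the net. By (5), passing to the nearest net point moves each $\eta_j$ by less than $1/n$. Enlarging each interval by $1/n$ on both sides finishes the proof. ∎

We now construct the individual bandwidths. Put $\Lambda=16C_1$. For $\eta\in\mathbb R^n$, define

$$b_i(\eta)=\max_{\emptyset\ne J\subset\{1,\dots,n\}}\Big\{\frac{|J|}{\Lambda n}-\frac1{|J|}\sum_{j\in J}|\eta_j-\eta_i|\Big\}.$$

This measures how crowded the sample is near $\eta_i$. Taking $J=\{j:|\eta_j-\eta_i|\le t\}$ gives

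$$\#\{j:|\eta_j-\eta_i|\le t\}\le\Lambda n(b_i+t),\qquad t\ge0. \tag{7}$$

Let $\sigma_i=\max(\sigma,\sigma_0,b_i)$ and $\bar b=n^{-1}\sum_i(b_i-\sigma_0)_+$. For fixed numbers $|c_{ij}|\le1$, put

$$\psi_i(\eta)=\frac1n\sum_jc_{ij}\phi_\sigma(\eta_i-\eta_j),\qquad \tilde\psi_i(\eta)=\frac1n\sum_jc_{ij}\phi_{\sigma_i(\eta)}(\eta_i-\eta_j).$$

**Lemma 3.** *The maps $b$ and $\tilde\psi$ from $\mathbb R^n$ to $\mathbb R^n$ are Lipschitz in the Euclidean norm, with constants depending only on $\Lambda$. Moreover,*

$$n^{-1}\sum_i|\psi_i-\tilde\psi_i|\lesssim\bar b+(\sigma_0-\sigma)_+.$$

*Proof.* Order the indices by the values of $\eta$, breaking ties arbitrarily. For $e\in\mathbb R^n$, let $(Me)_i$ be the largest average of $|e_j|$ over a block of consecutive indices containing $i$. The discrete Hardy–Littlewood maximal inequality states that $\|Me\|\le C\|e\|$, with an absolute constant.

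The sets in (7) are such blocks. For $t\ge b_i$, we therefore have

$$\sum_j\exp\Big(-\frac{|\eta_i-\eta_j|}{2t}\Big)|e_j|=\int_0^\infty\frac{\exp(-y/2)}2\sum_{j:|\eta_j-\eta_i|\le yt}|e_j|\,dy\le3\Lambda nt\,(Me)_i. \tag{8}$$

Along a line with direction $e$, the $b_i$ are piecewise linear and the $\tilde\psi_i$ are continuous and piecewise smooth. Consider a point where the derivatives, denoted by dots, exist. A maximizing set $J$ for $b_i$ can be chosen as a block of nearest neighbours containing $i$. Thus

$$|\dot b_i|\le|e_i|+|J|^{-1}\sum_{j\in J}|e_j|\le2(Me)_i,$$

and the same bound holds for $|\dot\sigma_i|$. With $y_{ij}=(\eta_i-\eta_j)/\sigma_i$,

$$|\dot{\tilde\psi}_i|\le\frac1{n\sigma_i}\sum_j\phi_1'(y_{ij})\big(|e_i|+|e_j|+|y_{ij}||\dot\sigma_i|\big)\lesssim(Me)_i .$$

The last step uses $(1+|y|)\phi_1'(y)\lesssim\exp(-|y|/2)$ and (8), applied to $e$ and to the constant vector. The maximal inequality and integration along the line give both Lipschitz bounds.

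For $0\le\sigma\le t$ and $t>0$,

$$|\phi_\sigma(u)-\phi_t(u)|\lesssim(1-\sigma/t)\exp\{-|u|/(2t)\}.$$

If $t\ge2\sigma$, this holds because the left side is at most $\exp(-|u|/t)$. Otherwise it follows by differentiating in the bandwidth. Taking $t=\sigma_i$ and using (8) gives

$$|\psi_i-\tilde\psi_i|\lesssim\sigma_i-\sigma\le(b_i-\sigma_0)_++(\sigma_0-\sigma)_+.\qquad∎$$

**Lemma 4.** *On the event of Lemma 2, for every $\delta\in\mathcal V_m\cap\mathcal B$, at most $4\Lambda x_m$ indices satisfy $b_i(\eta(\delta))>\sigma_0$. If $m\le m_0$, none does.*

*Proof.* We may assume that $x_m\le n$. For each such index, take a maximizing set $J$ and put $\rho_i=2|J|/(\Lambda n)$. Then $\rho_i\ge2b_i>2\sigma_0$, and the average distance from $\eta_i$ over $J$ is below $\rho_i/2$. Hence $[\eta_i-\rho_i,\eta_i+\rho_i]$ contains at least $|J|/2=4C_1n\rho_i$ sample points.

By the finite Vitali covering lemma, we can select $k$ disjoint intervals from this family whose threefold dilations cover the whole family. Let $\rho$ be the sum of their radii. Since $k\log n\le n\rho$, inequality (6) gives

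$$4C_1n\rho\le C_1(3n\rho+x_m),\qquad\text{so}\qquad n\rho\le x_m.$$

By (7), the dilations contain at most $4\Lambda n\rho$ points. This proves the first claim. If $m\le m_0$ and $k\ge1$, we would have $2\sigma_0<\rho\le x_m/n\le2\sigma_0$, which is impossible. ∎

The next lemma is a form of standard U-process symmetrization [20]. Split the indices into halves $I_1,I_2$, of sizes differing by at most one, and let $\xi_i$ be independent random signs.

**Lemma 5.** *Let $\mathcal F$ be a class of symmetric kernels bounded by $n^{10}$, and let $U_nf$ denote the U-statistic with kernel $f$.*

*(i) Suppose that $\sup_{\mathcal F}|n^{-2}\sum_{i\in I_1,j\in I_2}\xi_if(X_i,X_j)|\lesssim1$ w.h.p., and likewise with the halves exchanged. Then $\sup_{\mathcal F}|U_nf-Ef|\lesssim1$ with probability tending to one.*

*(ii) Suppose that $\sup_{\mathcal F}|n^{-2}\sum_{i\in I_1,j\in I_2}\xi_i\xi_jf(X_i,X_j)|\lesssim1$ w.h.p. Then the degenerate part of $U_nf$ is $\lesssim1$ uniformly on $\mathcal F$, with probability tending to one.*

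*Proof.* Let $P_1,P_2$ be the empirical measures of the halves, and let $\Phi(u)=(u-t)_+$. The statistic $U_nf$ is the average of $(P_1\otimes P_2)f$ over all splits. By Jensen's inequality, it suffices to bound the expectation of $\Phi$ of the supremum for one split.

In (i), write

$$P_1\otimes P_2-P\otimes P=(P_1-P)\otimes P_2+P\otimes(P_2-P).$$

By Jensen's inequality, the last term may be replaced by $P_1\otimes(P_2-P)$. Symmetrize each term conditionally on the other half. In (ii), the statistic for one split is $\{(P_1-P)\otimes(P_2-P)\}f$, and we symmetrize twice.

For a large constant $t$, the resulting expectation is $O(n^{10}n^{-12})$ in both cases. Markov's inequality completes the proof. ∎

Let $\delta^\circ$ be obtained from $\delta$ by keeping its coordinates in $S$ and its $m_0$ largest coordinates, in absolute value, in $N$.

**Lemma 6.** *Put $\varrho_n=(\sigma_0-\sigma)_++n^{-10}$. With probability tending to one, for all $\delta\in\mathcal B$,*

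$$|\Gamma(\delta)-\Gamma(\delta^\circ)|\lesssim\lambda_0\|\delta_N\|_1+\varrho_n,\qquad|\Gamma(\delta^\circ)-\Gamma(0)|\lesssim\sqrt{\sigma_0}\,\|\delta\|+\varrho_n .$$

*Proof.* Apply Lemma 5(i) to the kernel differences divided by the right-hand sides. It suffices to prove both bounds w.h.p. for

$$T(\delta)=n^{-1}\sum_i\xi_i\psi_i(\eta(\delta)),\qquad c_{ij}=\omega_{ij}\mathbf 1\{i\in I_1,j\in I_2\}.$$

The proof with the halves exchanged is identical. Define $\tilde T$ in the same way from $\tilde\psi$, and write $\bar b(\delta)=\bar b(\eta(\delta))$.

We claim that w.h.p., for all $m$ and all $\delta,\delta'\in\mathcal B$ in a common subspace of $\mathcal V_m$,

$$|\tilde T(\delta)-\tilde T(\delta')|+|\bar b(\delta)-\bar b(\delta')|\lesssim\sqrt{x_m/n}\,\|\delta-\delta'\|+n^{-12}\mathbf 1\{x_m\le n\}. \tag{9}$$

If $x_m>n$, this follows from the Cauchy–Schwarz inequality, Lemma 3 and (5).

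Suppose that $x_m\le n$. By Lemma 3 and (5), the increments of $\tilde\psi$ and $b$ have $\|\cdot\|_n$-norm $\lesssim\|\delta-\delta'\|$. Given the data, the increment of $\tilde T$ is therefore sub-Gaussian with scale $\lesssim\|\delta-\delta'\|/\sqrt n$. A union bound handles pairs of net points, and the approximation error is $\lesssim n^{-12}$. By Lemma 4, only $O(x_m)$ indices contribute to the increment of $\bar b$, so Cauchy–Schwarz bounds that increment. This proves (9).

We now cut $\delta_N$ into sorted blocks, as in [21]. Let $v_1\ge v_2\ge\cdots$ be the absolute values of its coordinates, padded with zeros, and put $k_j=2^j(m_0+1)$. Let $\delta_j$ keep the coordinates in $S$ and the $k_j-1$ largest in $N$. Then $\delta_0=\delta^\circ$, and $\delta_j=\delta$ for large $j$.

The pair $\delta_j,\delta_{j+1}$ lies in a common subspace of $\mathcal V_m$ with $m=2k_j-1$, and $x_m\le3k_jL$. Also $\|\delta_{j+1}-\delta_j\|\le\sqrt{k_j}\,v_{k_j}$ and $\sum_jk_jv_{k_j}\le2\|\delta_N\|_1$. Sum (9) over $j$, and note that $\bar b(\delta^\circ)=0$ by Lemma 4. We obtain

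$$|\tilde T(\delta)-\tilde T(\delta^\circ)|+\bar b(\delta)\lesssim\lambda_0\|\delta_N\|_1+n^{-11}.$$

The last assertion of Lemma 3 converts this into the first bound for $T$. The second bound follows in the same way from (9), with $m=m_0$ and the pair $\delta^\circ,0$. ∎

**Completion of the proof.** Let $\Pi(\delta)=\sum_kp_k(\theta_{0k}+\delta_k)$ and $c_0=\min(1,\sqrt\kappa)$. By B1, $p_k(t)+\kappa t^2/4\ge c_0\mu|t|$ for $k\in N$. Together with B2, this gives

$$\Pi(\delta')-\Pi(\delta)\le a_n\|\delta-\delta'\|+\tfrac\kappa4\|\delta-\delta'\|^2-c_0\mu\|\delta_N\|_1 \tag{10}$$

for all $\delta$ and all $\delta'\in\mathcal V_0$ with $\|\delta'\|_\infty\le\theta_{\min}/2$.

Let $\hat\delta=\hat\theta-\theta_0$. Combine (10) at $\delta'=0$ with A4 and Lemmas 1 and 6. Since $\varrho_n\le2\sigma_0$,

$$0\le-\tfrac{3\kappa}4\|\hat\delta\|^2+C(\sqrt{\sigma_0}+\sigma^2+a_n)\|\hat\delta\|+C\sigma_0+(C\lambda_0-c_0\mu)\|\hat\delta_N\|_1 .$$

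The last term is nonpositive when $C_0$ is large. Solving the quadratic inequality proves the theorem. ∎

## Appendix B. Proof of Theorem 4.2

Put

$$G=n^{-1}\sum_ig(X_i),\qquad F(\delta)=H_n(\delta)-G^T\delta+\tfrac12\delta^TA\delta,\qquad r_0=r_n-a_n.$$

By Lemma 1, $\|G\|_\infty\lesssim\lambda_0$ w.h.p.

**Lemma 7.** *Let $\sigma\ge\sigma_0$. With probability tending to one, for all $\delta$ and all $\delta'\in\mathcal V_0$ of norm at most $R/2$,*

$$|F(\delta)-F(\delta')|\lesssim(r_0+\|\delta\|^2+\|\delta'\|^2)\|\delta-\delta'\|+\lambda_0\|\delta_N\|_1. \tag{11}$$

*Proof.* We first prove (11) on all of $\mathcal B$, with an extra term $n^{-10}$ on the right.

Lemma 1 handles the deterministic part $H^\sigma(\delta)+\delta^TA\delta/2$. The remaining part is $\Gamma(\delta)-G^T\delta$. Its increment from $\delta^\circ$ to $\delta$ is $\lesssim\lambda_0\|\delta_N\|_1+n^{-10}$, by Lemma 6.

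It remains to pass from $\delta'$ to $\delta^\circ$. These points lie in a common subspace of $\mathcal V_{m_0}$, and $\Delta=\delta^\circ-\delta'$ satisfies $\|\Delta\|\le\|\delta-\delta'\|$. Hoeffding's decomposition reads

$$\Gamma(\delta)-G^T\delta=(P_n-P)(\tau_\delta-g^T\delta)+D(\delta),$$

where $P_n$ is the empirical measure and $D$ is the degenerate part.

*The linear part.* By Lemma 1, the increment of $\tau_\delta-g^T\delta$ has $\psi_1$-norm $\lesssim(\sigma^2+\|\delta^\circ\|+\|\delta'\|)\|\Delta\|$. Apply Bernstein's inequality on the net, with $x=Cn\sigma_0$. The approximation error is $\lesssim n^{-12}$, by Lemma 1 and (5). The increment of the linear part is thus

$$\lesssim\sqrt{\sigma_0}(\sigma^2+\|\delta\|+\|\delta'\|)\|\Delta\|+n^{-12}.$$

This is of the required order, since $\sqrt{\sigma_0}\|\delta\|\le\sigma_0+\|\delta\|^2$.

*The degenerate part.* Let $e=\mathbf Z\Delta$. At any point of the segment from $\delta'$ to $\delta^\circ$, put $k_{ij}=\sigma^{-1}\exp(-|\eta_i-\eta_j|/\sigma)$. We have

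$$\max_i\sum_jk_{ij}\lesssim n,\qquad\max_j\sum_ik_{ij}e_i^2\lesssim n\|\Delta\|^2. \tag{12}$$

The first bound follows from (8), because $b_i\le\sigma_0\le\sigma$ by Lemma 4. For the second, apply (6) to the intervals $[\eta_j-l\sigma,\eta_j+l\sigma]$, $l\ge1$. The right side of (6) is $\lesssim nl\sigma$, and we sum with weights $\sigma^{-1}\exp(1-l)$.

By (5), (12) and $k_{ij}\le1/\sigma$, the matrix $(k_{ij}|e_i|)$ has Frobenius norm $\lesssim n\|\Delta\|/\sqrt\sigma$. Its operator norm is $\lesssim n\|\Delta\|$, because for unit vectors $y,z$,

$$\sum_{i,j}k_{ij}|e_iy_iz_j|\le\Big(\sum_{i,j}k_{ij}y_i^2\Big)^{1/2}\Big(\sum_{i,j}k_{ij}e_i^2z_j^2\Big)^{1/2}\lesssim n\|\Delta\|.$$

Let $\Xi_{ij}=(h_{\delta^\circ}-h_{\delta'})(X_i,X_j)\mathbf 1\{i\in I_1,j\in I_2\}$. Then $|\Xi_{ij}|$ is at most the average of $k_{ij}(|e_i|+|e_j|)$ along the segment. Hence $\Xi$ obeys the same two norm bounds.

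For a matrix with zero diagonal, the Hanson–Wright inequality [22] states that

$$|\xi^T\Xi\xi|\lesssim\sqrt x\,\|\Xi\|_F+x\|\Xi\|_{\rm op}$$

with probability at least $1-2\exp(-x)$. Apply it conditionally on the data, on the net, with $x=Cn\sigma_0$. After division by $n^2$, the approximation error is $\lesssim n^{-12}/\sigma\le n^{-11}$. Lemma 5(ii) now gives, uniformly,

$$|D(\delta^\circ)-D(\delta')|\lesssim\{\sqrt{\sigma_0/(n\sigma)}+\sigma_0\}\|\Delta\|+n^{-10}.$$

*Removing the extra term.* Write $u=\delta-\delta'$. Since $r_0\ge s/n$ and $\lambda_0\ge1/n$, the right side of (11) is at least $\|u\|_1/n$. It therefore absorbs $n^{-10}$ when $\|u\|_1\ge n^{-8}$.

Otherwise write $u=t\bar u$, with $\|\bar u\|_1=n^{-8}$ and $0\le t<1$. By (5) with $m=1$, $\|\mathbf Z\bar u\|_n\lesssim\|\bar u\|_1$. The second derivative of $F$ along $\bar u$ is therefore $\lesssim\sigma^{-2}n^{-16}\le n^{-14}$. It follows that

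$$|F(\delta)-F(\delta')|\le t\,|F(\delta'+\bar u)-F(\delta')|+Ctn^{-14}.$$

Apply the case already proved to $\delta'+\bar u$, and note that $tn^{-14}=n^{-6}\|u\|_1$. This gives (11). ∎

**Parts (a) and (b).** Define $\delta^*\in\mathcal V_0$ by $\delta_S^*=A_{SS}^{-1}G_S$. Every coordinate of $\delta^*$ and of $A\delta^*$ has the form $v^TG$, with $v$ nonrandom and $\|v\|\lesssim1$. Thus, w.h.p.,

$$\|\delta^*\|_\infty+\|G-A\delta^*\|_\infty\lesssim\lambda_0,\qquad\|\delta^*\|^2\lesssim\sigma_0 .$$

The second bound uses a union bound over $S$ only. With $\|u\|_A^2=u^TAu$, completing the square gives

$$G^T\delta-\tfrac12\|\delta\|_A^2=\tfrac12\|\delta^*\|_A^2-\tfrac12\|\delta-\delta^*\|_A^2+(G-A\delta^*)_N^T\delta_N .$$

Theorem 4.1 gives $\|\hat\delta\|^2\lesssim r_n$. Since $\sigma\ge\sigma_0$, we also have $r_n\le\lambda_*$.

Take any $\delta'\in\mathcal V_0$ with $\|\delta'-\delta^*\|\lesssim r_n$. Then $\|\delta'\|^2\lesssim r_n\to0$, so $\theta_0+\delta'\in\Theta$. Moreover, $\|\delta'\|_\infty\lesssim\lambda_*$, which is at most $\theta_{\min}/2$ when $C_0$ is large. The optimality of $\hat\delta$, together with (10) and (11), yields

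$$\tfrac12\|\hat\delta-\delta^*\|_A^2-\tfrac12\|\delta'-\delta^*\|_A^2-\tfrac\kappa4\|\hat\delta-\delta'\|^2+\tfrac{c_0\mu}2\|\hat\delta_N\|_1\le Cr_n\|\hat\delta-\delta'\|. \tag{13}$$

We use (13) twice.

First take $\delta'=\delta^*$. Since $A\succeq2\kappa I$, we obtain $\|\hat\delta-\delta^*\|\lesssim r_n$. This proves (b) and the bound $\|\hat\delta\|_\infty\lesssim\lambda_*$. For large $C_0$, the signs on $S$ are therefore correct.

Next let $\delta'$ be the $A$-orthogonal projection of $\hat\delta$ onto the subspace $\mathcal V_0$. This choice is allowed, because $\|\delta'-\delta^*\|_A\le\|\hat\delta-\delta^*\|_A\lesssim r_n$. By Pythagoras' theorem, the first three terms of (13) sum to

$$\tfrac12\|\hat\delta-\delta'\|_A^2-\tfrac\kappa4\|\hat\delta-\delta'\|^2\ge0.$$

The projection is at least as close to $\hat\delta$ in $\|\cdot\|_A$ as $(\hat\delta_S,0)$ is, so $\|\hat\delta-\delta'\|\lesssim\|\hat\delta_N\|_1$. Hence

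$$\mu\|\hat\delta_N\|_1\lesssim r_n\|\hat\delta_N\|_1 .$$

Since $\mu\ge C_0r_n$ with $C_0$ large, $\hat\delta_N=0$. This proves (a).

**Part (c).** The variables $v^TA_{SS}^{-1}g_S(X_i)$ are centred and uniformly sub-Gaussian, with variance bounded away from zero. Lyapunov's theorem and (b) give the first limit.

For the second, work on the event $\hat S=S$, and regard $\hat A,\hat B$ as functions of $\delta\in\mathcal V_0\cap\mathcal B$. For fixed $\delta$ and unit $v$, both $v^T\hat Av$ and $v^T\hat Bv$ are U-statistics whose kernels have $\psi_1$-norm $\lesssim\tilde\sigma^{-2}=n^{1/4}$. By (5) and A2, they and their means are $O(n^2)$-Lipschitz in $(\delta,v)$.

Bernstein's inequality on the net shows that they differ from their means by $O(n^{1/4}\sqrt{\sigma_0})$, uniformly in $(\delta,v)$. This is $o(1)$ because $\sqrt n\,\sigma_0\to0$. By (4) with bandwidth $\tilde\sigma$, the means are $v^TA_{SS}v+O(\tilde\sigma+\|\delta\|)$ and $v^TB_{SS}v+O(\tilde\sigma+\|\delta\|)$.

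Thus $\hat A$ and $\hat B$ are consistent in operator norm, and Slutsky's theorem applies. ∎

## Appendix C. Proof of Theorem 4.3

We show that a sparse candidate can always be improved by exchanging the fitted indices of many close discordant pairs. The model satisfies A1–A4 by Appendix D.

**Step 1: every perturbation of the indices is available.** We claim that, with probability tending to one, every $e\in\mathbb R^n$ can be written as

$$e=\mathbf Zu\qquad\text{with}\qquad\|u\|_1\le4\|e\|/\sqrt L. \tag{14}$$

This is a known property of Gaussian polytopes, going back to Gluskin (see [23]). We include the short proof.

For a fixed unit vector $y$,

$$P(\|\mathbf Z^Ty\|_\infty<\sqrt L/2)\le(1-d^{-1/4})^d\le\exp(-d^{3/4}).$$

A $1/n$-net of the sphere has at most $(3n)^n$ points, and $d^{3/4}\ge n^{3/2}$. By (5), the columns of $\mathbf Z$ have norm $\lesssim\sqrt n$. Hence $\|\mathbf Z^Ty\|_\infty\ge\sqrt L/4$ for all unit $y$, with probability tending to one. Linear programming duality gives (14).

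**Step 2: there are many close discordant pairs.** Let $\ell=\alpha/n$, with $\alpha\in(0,1)$ chosen below. Place $\lfloor1/(3\ell)\rfloor$ disjoint cells in $[0,1]$, each made of three consecutive intervals of length $\ell$. Call a cell good for $\delta$ if its first interval contains some $\eta_i(\delta)$ with $Y_i>0$, and its third contains some $\eta_j(\delta)$ with $Y_j\le0$.

Uniformly over $\delta\in\mathcal B$, the pair $(\eta(\delta),Y)$ is centred Gaussian, with covariance eigenvalues bounded away from zero and infinity. One observation therefore meets either given requirement with probability $\gtrsim\ell$. Using half of the sample for each requirement, we see that a cell is good with probability $\gtrsim\alpha^2$. The expected number of good cells is thus at least $2c_1\alpha n$, with $c_1>0$ independent of $\alpha$.

Changing one observation changes this number by at most one. By the bounded differences inequality, it is below $c_1\alpha n$ with probability at most $\exp(-2c_1^2\alpha^2n)$.

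Let $m=\lfloor cn/L\rfloor$, so that $x_m\le2cn$. If $c\le\alpha/2$ is small enough relative to $\alpha^2$, a union bound covers the net of $\mathcal V_m\cap\mathcal B$. By (5), passing to the net moves each index by less than $\ell/4$. Hence, with probability tending to one, every $\delta\in\mathcal V_m\cap\mathcal B$ has $k=\lceil c_1\alpha n\rceil$ disjoint pairs $(i,j)$ with

$$Y_i>Y_j,\qquad \ell/2\le\eta_j(\delta)-\eta_i(\delta)\le4\ell .$$

**Step 3: exchanging the pairs improves $Q_n$.** Suppose that some $\hat\delta\in\mathcal V_m$ is a maximizer. Exchange $\eta_i$ and $\eta_j$ in each of its $k$ pairs, one pair at a time.

Since $\sigma\le\ell/2$, the pair's own term in the sum defining $H_n$ rises by at least $K_1(1)-K_1(-1)>0.4$. Now consider a third index $l$. If $Y_l$ is above or below both responses, the sum of its two terms with $i$ and $j$ is unchanged. If $Y_j<Y_l<Y_i$, that sum is $K_\sigma(\eta_i-\eta_l)+K_\sigma(\eta_l-\eta_j)$, which does not decrease. The total gain in $H_n$ is therefore at least $0.4k/n^2$.

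The change $e$ in the index vector has $\|e\|\le6\ell\sqrt k$. By (14), it is produced by replacing $\hat\theta$ with $\hat\theta+u$, where $\|u\|_1\le24\ell\sqrt{k/L}=o(1)$. Theorem 4.1 gives $\|\hat\theta-\theta_0\|=o(1)$, so $\hat\theta+u\in\Theta$.

The penalty rises by at most $\lambda\|u\|_1\le24C_\lambda\alpha\sqrt k\,n^{-3/2}$. The ratio of this cost to the gain is at most $60C_\lambda\sqrt{\alpha/c_1}$, which is less than one for small $\alpha$. This contradicts the maximality of $\hat\theta$. ∎

## Appendix D. Verification of A3 and A4

Assume A1 and A2, and put $\bar\omega=E\{\omega(Y,Y')\mid W,Z,W',Z'\}$. Suppose that $\bar\omega\,(W-W')\ge0$. Suppose also that there are an interval $\mathcal I$ of fixed length and a set $\mathcal Z$ such that:

1. $f(t|z)\gtrsim1$ on $\mathcal I\times\mathcal Z$;
2. $|\bar\omega|\gtrsim|W-W'|$ when $(W,Z)$ and $(W',Z')$ lie in $\mathcal I\times\mathcal Z$;
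3. $E[\{v^T(Z-Z')\}^2\mathbf 1\{Z,Z'\in\mathcal Z\}]\gtrsim\|v\|^2$ for all $v$.

Then A4 holds. Indeed, with $\beta=\delta^T(Z-Z')$,

$$H(\theta_0)-H(\theta)=\tfrac12E\big[|\bar\omega|\,\mathbf 1\{(W-W')(W-W'+\beta)<0\}\big]\gtrsim E\big[\min(\beta^2,1)\mathbf 1\{Z,Z'\in\mathcal Z\}\big].$$

The inequality follows by integrating $W,W'$ over $\mathcal I$. By A2, condition 3 survives truncation at $|\beta|\le C\|\delta\|$, for a large constant $C$. Since $\|\delta\|\le R$, the right side is $\gtrsim\|\delta\|^2$.

For a concrete class of designs, let $Z$ satisfy A2 and $\operatorname{Cov}(Z)\succeq cI$, with no other restriction. Let $Z_0$ equal $\vartheta^TZ$ plus an independent normal variable of fixed positive variance, with $\|\vartheta\|$ and $\|\theta_0\|$ bounded. Then $f$ has bounded derivatives in $t$. Conditions 1 and 3 hold with $\mathcal I=[0,1]$ and $\mathcal Z=\{z:|(\vartheta+\theta_0)^Tz|\le C\}$, for large $C$.

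**Examples 2 and 3.** Here $\omega(y,y')=y-y'$ and $\bar\omega=\pi(W)-\pi(W')$, where $\pi$ is the error distribution function in Example 3. Both A3 and condition 2 hold if $\pi$ is a fixed link with $\pi'>0$ and two bounded derivatives.

**Examples 1 and 4.** Let $\epsilon$, $T^c$ and the covariates be independent, with fixed laws for $\epsilon$ and $\mathcal G(T^c)$. Let $\epsilon$ have a positive density $f_\epsilon$ with two integrable derivatives, as the normal, logistic and extreme value laws do. The conditional expectation in A3 is the convolution of a bounded function with $f_\epsilon$, so A3 holds.

Put $c^*=\mathcal G(T^c\wedge T^{c\prime})$. The weight $w(Y,Y')$ is the indicator of $\{W'+\epsilon'\le(W+\epsilon)\wedge c^*\}$. Exchanging $\epsilon$ and $\epsilon'$ in the event defining $w(Y',Y)$ gives $\{W+\epsilon'\le(W'+\epsilon)\wedge c^*\}$. When $W>W'$, the second event is contained in the first, and

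$$\bar\omega\ge P\big(|\epsilon-\epsilon'|<W-W',\ W'+\epsilon'\le c^*\mid W,W'\big).$$

This is nonnegative, and it is $\gtrsim W-W'$ on $\mathcal I$. Thus A4 holds. Example 1 is the case without censoring. ∎
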